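# Weyl groups of convex functions that are $C^2$-cone reducible together with their conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual characterizations of strong regularity for convex composite problems assume that a convex function and its conjugate are both $C^2$-cone reducible. We show that this local smoothness assumption forces the discrete structure of a matrix cone. For every critical cone of such a function, the faces form finitely many compact manifolds and all maximal chains of faces have the same length $r$. Moreover, the cone carries a finite Weyl group with root multiplicities, which determine the mod 2 Betti numbers of these manifolds. Modulo its lineality space, the cone has dimension $r$ plus the sum of the multiplicities of the positive roots. No symmetry, algebraicity or condition on the faces is assumed, and every finite Weyl group occurs.

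## 1 Introduction

Consider the convex composite problem and its dual,

$$
(P)\quad \min_x\ f(\mathcal Ax-b)+h(\mathcal Bx-c),
$$

$$
(D)\quad \min_{u,v}\ \{f^*(u)+h^*(v)+\langle b,u\rangle+\langle c,v\rangle \mid \mathcal A^*u+\mathcal B^*v=0\}.
$$

Wang and Tang [20, Theorem 2] characterize strong regularity of the associated Karush-Kuhn-Tucker system by primal and dual nondegeneracy and second-order conditions. Their hypotheses include the $C^2$-cone reducibility of all four functions $f,h,f^*,h^*$. We call a convex function $g$ *doubly reducible* if both $g$ and $g^*$ are $C^2$-cone reducible.

Reducibility on one side is a flexible condition. It holds, for instance, for every convex set described by $C^2$ inequalities with independent active gradients. The familiar nonsmooth doubly reducible functions are much more special: polyhedral functions, indicators of second-order and semidefinite cones, and the spectral and nuclear norms. The nonpolyhedral ones arise, through eigenvalues or singular values, from a polyhedral function invariant under a finite reflection group. It is natural to ask whether double reducibility itself forces a reflection group to be present.

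We prove that it does. Let $\mathcal C$ be any critical cone of a doubly reducible function, and let $d$ be its dimension modulo its lineality space. We show that the face lattice of $\mathcal C$ is graded, say of length $r$. We then construct a finite Weyl group $W$ with positive integer multiplicities $m_\alpha$ such that

$$
d=r+\sum_{\alpha>0}m_\alpha. \tag{1.1}
$$

Each connected family of faces is a compact manifold whose mod 2 Poincaré polynomial is given by the formula for a generalized flag manifold of $W$. Euler's relation holds, with total Betti numbers in place of face numbers. For the semidefinite cone of order $r$, the group is the symmetric group and (1.1) reads $d=r+\binom r2$. Polyhedral and curved behavior may be mixed in any way, and $W$ is trivial exactly when $\mathcal C$ is polyhedral.

Earlier work either verifies reducibility for particular functions [5, 7] or derives stability results from it and from related conditions [8, 17, 19, 20]. Dual families of active manifolds are constructed for spectral lifts of polyhedral functions in [9], and are taken as an axiom in [11]. Biliotti, Ghigi and Heinzner [4] describe the faces of invariant convex sets in polar representations, where the group is given. The closest converse that we know is due to Labardini-Fragoso, Neumann-Coto and Takane [15]. They assume an irreducible modular face lattice and, outside low rank, obtain a face-preserving homeomorphism onto a section of a Hermitian matrix cone. We assume nothing about the lattice.

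On the topological side, we use Münzner's theorem [16] for two sphere bundles, as Knarr [13] and Kramer [14] do for generalized polygons. Our formulas have the form known for isoparametric submanifolds [12], where a metric supplies the reflection group. Here the group must be constructed and proved finite. For this we borrow the galleries of Bott and Samelson [6], the divided difference operators of [3], and the decomposition by descent sets in [10, Chapter 8].

Section 2 fixes the setting. Section 3 shows that faces and chains of faces form manifolds. Section 4, which is purely topological, constructs the group. Section 5 states and proves the main result. Section 6 gives consequences and examples, and Section 7 concludes.

### 1.1 Additional notations

We write $\operatorname{ri}C$, $\operatorname{lin}C$, $C^\circ$ and $\mathcal T_C(x)$ for the relative interior, lineality space, polar and tangent cone. Sets converge in the Painlevé-Kuratowski sense. Manifolds are $C^1$ and have no boundary; their components may have different dimensions. Cohomology has coefficients in $\mathbb Z_2$, $\beta(Y)$ is the sum of the Betti numbers of $Y$, and $p_!$ is the Gysin map of $p$.

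## 2 Preliminaries

**Definition 1** ([5, Definition 3.135]). A closed convex set $C$ is *$C^2$-cone reducible* at $x\in C$ if it coincides near $x$ with $\Xi^{-1}(Q)$, where $Q$ is a pointed closed convex cone, $\Xi$ is $C^2$, $\Xi(x)=0$ and $\Xi'(x)$ is onto. A function $g$ is $C^2$-cone reducible if $\operatorname{epi}g$ is so at $(z,g(z))$ for every $z\in\operatorname{dom}g$.

**Assumption 2.1.** The function $g:\mathbb R^\ell\to\overline{\mathbb R}$ is closed, proper and convex, and both $g$ and $g^*$ are $C^2$-cone reducible.

For $\bar v\in\partial g(\bar z)$, the *critical cone* is

$$
\mathcal C=\{y\mid g^\downarrow(\bar z,y)=\langle\bar v,y\rangle\},
$$

where $g^\downarrow$ is the directional epiderivative. If a cone and its polar are reducible everywhere, then the cone is the critical cone of its indicator at $(0,0)$. Such cones are therefore covered.

We homogenize. Let $K\subset\mathbb R^n$, $n=\ell+2$, be the closed cone generated by $\operatorname{epi}g\times\{1\}$, and put

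$$
\Omega=\{(t(z,g(z),1),\ t'(v,-1,-g^*(v)))\mid v\in\partial g(z),\ t,t'>0\}.
$$

This is the set of orthogonal pairs $(x,u)\in K\times K^\circ$ with $x_n>0$ and $u_{n-1}<0$. It is open among all orthogonal pairs. For $(x,u)\in\Omega$, the cone $K$ is reducible at $x$ and $K^\circ$ is reducible at $u$. The two cones play symmetric roles.

Let $G(x)$ be the smallest face of $K$ containing $x$, and write

$$
\mathcal N(x)=K^\circ\cap x^\perp,\quad F(u)=K\cap u^\perp,\quad G^\triangle=K^\circ\cap G^\perp,\quad L_G=(G^\triangle)^\perp .
$$

Given a reduction $(\Xi,Q)$ of $K$ at $x$, put $D_y=\Xi'(y)^*$ and $M_x=\Xi^{-1}(0)$. For $y\in K$ near $x$, the map $D_y$ is injective and

$$
\mathcal N(y)=D_y\big(Q^\circ\cap\Xi(y)^\perp\big). \tag{2.1}
$$

Since $Q^\circ$ has interior points,

$$
\dim\mathcal N(y)\le\dim\mathcal N(x),\quad\text{with equality if and only if } y\in M_x. \tag{2.2}
$$

The tangent space of $M_x$ at $x$ is $L_{G(x)}$. For $K^\circ$ at $u$ we use the symbols $\tilde\Xi,\tilde Q,\tilde D,\tilde M_u$, and (2.1)–(2.2) hold with $F$ in place of $\mathcal N$.

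We use the following facts on a Coxeter system $(W,S)$; see [10, Chapters 3 and 4]. Let $R(w)$ be the right descent set of $w$, and let $W_T$ be the subgroup generated by $T\subset S$.

- Any two reduced words for $w$ differ by braid moves.
- The group $W_{R(w)}$ is finite.
- If $R(v)\cap T=\emptyset$, then lengths add in $vz$ for every $z\in W_T$.
- If $W_T$ is finite with longest element $w_T$, then $T\subset R(w)$ if and only if $w=vw_T$ with $R(v)\cap T=\emptyset$.

We also need two results from topology.

**Münzner's theorem** ([16]; for the topological setting see [13] and [14, Section 6.4]). *Let $Y_1\leftarrow\Phi\to Y_2$ be sphere bundles of compact connected manifolds, with fibers of positive dimension. If their double mapping cylinder is a sphere, then $\beta(\Phi)/2\in\{1,2,3,4,6\}$.*

**Adams' theorem** ([1]). *If a space has mod 2 cohomology ring $\mathbb Z_2[a]/(a^3)$, then $\deg a\in\{1,2,4,8\}$.*

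## 3 The manifolds of faces

Assumption 2.1 is in force throughout this section.

### 3.1 Strict complementarity and compactness

**Lemma 1.** *For $(x,u)\in\Omega$, one has $u\in\operatorname{ri}\mathcal N(x)$ if and only if $x\in\operatorname{ri}F(u)$. The set $\Omega_0$ of these pairs is open in $\Omega$. Near $(x,u)\in\Omega_0$, it coincides with the normal bundle of $M_x$ and, after exchanging the factors, with that of $\tilde M_u$.*

*Proof.* Let $u=D_x\mu$ with $\mu\in\operatorname{int}Q^\circ$. Nearby pairs in $\Omega$ have the form $(y,D_y\mu')$ with $\mu'\in\operatorname{int}Q^\circ$, and (2.1) forces $\Xi(y)=0$. Thus $\Omega$ is locally the normal bundle of $M_x$, a $C^1$ manifold of dimension $n$.

Write $x=\tilde D_u\xi$. The immersion $(v,\xi')\mapsto(\tilde D_v\xi',v)$ identifies $\Omega$ locally with the set of pairs satisfying $\xi'\in\mathcal N_{\tilde Q}(\tilde\Xi(v))$. The tangent cone of that set contains $\mathcal T_{\tilde M_u}(u)\times\{0\}$ and $\{0\}\times(\tilde Q^\circ-\xi)$, which span a space of dimension $n$. If $\xi\notin\operatorname{int}\tilde Q^\circ$, a nonzero vector in $\tilde Q\cap\xi^\perp$ gives a further independent tangent direction, which is impossible. Hence $x\in\operatorname{ri}F(u)$. The rest follows by symmetry. ∎

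Call a face $G$ of $K$ *admissible* if $G\times G^\triangle$ meets $\Omega$, and let $\mathscr A$ be the set of admissible faces. A face lying between two admissible faces is admissible. By Lemma 1, $\Omega_0$ is the disjoint union of the sets $\operatorname{ri}G\times\operatorname{ri}G^\triangle$, $G\in\mathscr A$, and $F(u)=G$ for $u\in\operatorname{ri}G^\triangle$.

On $\Omega_0$, the map $(x,u)\mapsto(\operatorname{span}F(u),\operatorname{span}\mathcal N(x))$ into a product of Grassmannians is $C^1$ by (2.1). Its fibers are the connected sets $\operatorname{ri}G\times\operatorname{ri}G^\triangle$. Since $x\in\operatorname{span}F(u)$ and $u\in\operatorname{span}\mathcal N(x)$, the kernel of its differential is exactly $\operatorname{span}G\times\operatorname{span}G^\triangle$. The rank is therefore locally constant. This makes $\mathscr A$ a manifold and $\Omega_0\to\mathscr A$ a submersion.

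Two properties follow from Lemma 1 and (2.1).

- If $G_k\to G$ in $\mathscr A$, then $G_k\to G$ and $G_k^\triangle\to G^\triangle$ as sets, and their dimensions are eventually those of the limits.
- For $(x,u)\in\Omega$, the maps $G(\cdot):M_x\to\mathscr A$ and $F:\tilde M_u\to\mathscr A$ are submersions near $x$ and $u$.

The next theorem shows that a family of faces cannot degenerate.

**Theorem 1.** *Let $G_k\in\mathscr A$, and let $(x_k,u_k)\in G_k\times G_k^\triangle$ converge to $(x,u)\in\Omega$. Then a subsequence of $G_k$ converges in $\mathscr A$.*

*Proof.* We use induction on $\dim\mathcal N(x)+\dim F(u)$. After a small perturbation, $u_k\in\operatorname{ri}G_k^\triangle$, so $G_k=F(u_k)$. Choose coordinates $\Theta(a,\eta)$ centered at $u$ with $\tilde\Xi(\Theta(a,\eta))=\eta$, and write

$$
u_k=\Theta(a_k,\eta_k),\qquad E_k=\tilde Q^\circ\cap\eta_k^\perp,\qquad G_k=\tilde D_{u_k}E_k,\qquad x=\tilde D_u\xi .
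$$

If $\eta_k=0$ infinitely often, then $u_k\in\tilde M_u$ and $G_k\to F(u)$ along those indices. So assume $\eta_k\ne0$.

Fix a small $\epsilon>0$. By (2.2), the induction hypothesis applies at every pair

$$
(\tilde D_{\Theta(0,\eta)}\xi,\ \Theta(0,\eta)),\qquad \eta\in\tilde Q\cap\xi^\perp,\quad 0<\|\eta\|\le\epsilon .
$$

Pass to a subsequence with $E_k\to E$ and $\epsilon\eta_k/\|\eta_k\|\to\eta^*$. Then $\xi\in E$, and $\eta^*$ belongs to

$$
Z=\{\eta\in\tilde Q\cap E^\perp\mid 0<\|\eta\|\le\epsilon\}.
$$

The set $Z$ is convex because $\tilde Q$ is pointed. Put $G[\eta]=\tilde D_{\Theta(0,\eta)}E$.

Let $\eta$ run along the segment from $\eta_k$ to $\epsilon\eta_k/\|\eta_k\|$. The faces $F(\Theta(a_k,\eta))=\tilde D_{\Theta(a_k,\eta)}E_k$ have constant dimension. By (2.2) they move continuously in $\mathscr A$, so their conjugate faces also have constant dimension. By induction, a subsequence of the faces at the far endpoints converges in $\mathscr A$, necessarily to $G[\eta^*]$.

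In particular $G[\eta^*]$ is a face. Hence $E$ is a proper face of $\tilde Q^\circ$, and $G[\eta]\in\mathscr A$ for all $\eta\in Z\cup\{0\}$. By induction again, $\eta\mapsto G[\eta]$ is continuous from $Z$ to $\mathscr A$. So $\dim G[\eta]^\triangle$ has a constant value $\nu$ on $Z$, depending only on $E$. We have shown that $\dim G_k^\triangle=\nu$ along a subsequence.

Apply the same argument to the constant sequence $G[0]$, with the point $x$ and with points of $\operatorname{ri}G[0]^\triangle$ tending to $u$. Their coordinates $\eta_k$ are nonzero because $E$ is proper, and the limit cone is again $E$. Therefore $\dim G[0]^\triangle=\nu$.

Finally, $G_k\to G[0]$ as sets. Choose $y_k\in\operatorname{ri}G_k$ tending to some $y\in\operatorname{ri}G[0]$. By (2.2), $y_k\in M_y$ for large $k$, so $G_k=G(y_k)\to G[0]$ in $\mathscr A$. ∎

**Corollary 1.** *If $(y,v)\in\Omega$ is close enough to $(x,u)\in\Omega$ and $\dim G(y)=\dim G(x)$, then $y\in M_x$. The symmetric statement holds for $K^\circ$.*

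*Proof.* Along a sequence of counterexamples, we may assume that $G(y)$ converges in $\mathscr A$. The limit contains $x$ and has the dimension of $G(x)$, so it equals $G(x)$. Then $\dim\mathcal N(y)=\dim\mathcal N(x)$ eventually, and (2.2) gives $y\in M_x$. ∎

### 3.2 Chains of faces

Let $\theta$ be the velocity at $t=0$ of a curve $G_t$ in $\mathscr A$ with $G_0=G$. For $x\in\operatorname{span}G$, let $\theta x$ be the velocity, modulo $\operatorname{span}G$, of any curve $x_t\in\operatorname{span}G_t$ starting at $x$. Define $\theta u$ for $u\in\operatorname{span}G^\triangle$ in the same way. Both expressions are bilinear.

**Lemma 2.** *For $x\in\operatorname{ri}G$ and $u\in\operatorname{ri}G^\triangle$, the maps $\theta\mapsto\theta x$ and $\theta\mapsto\theta u$ are isomorphisms onto the mutually dual spaces $L_G/\operatorname{span}G$ and $G^\perp/\operatorname{span}G^\triangle$. For all $x\in G$ and $u\in G^\triangle$, the form*

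$$
b_{x,u}(\theta,\theta')=\langle\theta x,\theta'u\rangle
$$

*is symmetric and positive semidefinite.*

*Proof.* The tangent space of $\mathscr A$ is that of $\Omega_0$ modulo $\operatorname{span}G\times\operatorname{span}G^\triangle$. The two normal bundle descriptions in Lemma 1 give the isomorphisms.

For tangent vectors $(\dot x,\dot u)$ and $(\dot x',\dot u')$ of $\Omega_0$ at $(x,D_x\mu)$, we have

$$
\langle\dot x,\dot u'\rangle=\langle\mu,\Xi''(x)(\dot x,\dot x')\rangle .
$$

This is symmetric. It is positive semidefinite by monotonicity of the normal cone mapping. Both properties extend to $G\times G^\triangle$ by continuity. ∎

**Lemma 3.** *Let $G\subset H$ be admissible, $x\in\operatorname{ri}G$ and $u\in\operatorname{ri}H^\triangle$. Near $H$, the faces containing $G$ form a submanifold of $\mathscr A$ with tangent space $\{\kappa\mid\kappa x=0\}$. Near $G$, the faces contained in $H$ form a submanifold with tangent space $\{\gamma\mid\gamma u=0\}$.*

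*Proof.* By symmetry it suffices to prove the first assertion. The preimage of the set in question under $F:\tilde M_u\to\mathscr A$ is $Z=\tilde M_u\cap\mathcal N(x)$. This is the zero set of the nonnegative $C^2$ function $\phi(v)=-\langle x,v\rangle$ on $\tilde M_u$. We first show that, for some $c>0$ and all $v\in\tilde M_u$ near $u$,

$$
\phi(v)\ge c\operatorname{dist}(v,Z)^2. \tag{3.1}
$$

Let $p$ be the projection of $v$ onto $\mathcal N(x)$, and put $e=v-p\in\mathcal T_K(x)$. Reducibility gives $\operatorname{dist}(x+te,K)=O(t^2\|e\|^2)$. Pairing with $v\in K^\circ$ yields $\phi(v)\ge(t-O(t^2))\|e\|^2$. Fixing a small $t>0$, it remains to show that $\operatorname{dist}(p,Z)=O(\|e\|)$.

Write $x=\tilde D_p\xi$ and put $y=\tilde D_v\xi\in F(v)$. The faces $G(x)$ and $G(y)$ are linear images of the smallest face of $\tilde Q^\circ$ containing $\xi$. They have equal dimension, so $y\in M_x$ by Corollary 1.

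Next write $v=D_y\mu$ and put $v'=D_x\mu\in\mathcal N(x)$. For the same reason, the smallest faces of $K^\circ$ containing $v'$ and $v$ have equal dimension, namely $\dim H^\triangle$. Corollary 1 gives $v'\in Z$. Since $\|v'-v\|=O(\|y-x\|)=O(\|e\|)$, we obtain (3.1).

We now use the fact that quadratic growth implies the Morse-Bott property [18], and include the short argument. Work in $C^2$ coordinates. Let $B$ be the Hessian of $\phi$ at $u$, and let $\Pi$ be the projection onto its range. The equation $\Pi\nabla\phi=0$ defines a $C^1$ manifold containing $Z$, with tangent space $\ker B$.

For $z$ on this manifold, let $z'$ be a nearest point of $Z$. As $z\to u$, we have $B(z-z')=o(\|z-z'\|)$, and hence $\phi(z)=o(\|z-z'\|^2)$. By (3.1), $z=z'$. Thus $Z$ is locally this manifold.

The normal space of $\tilde M_u$ at $v$ is $\operatorname{span}F(v)$. So the Hessian of $\phi$ is the pullback of $b_{x,u}$ under $F$. By Lemma 2, the kernel of $b_{x,u}$ is $\{\kappa\mid\kappa x=0\}$. ∎

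Let $\mathrm{Ch}_j\subset\mathscr A^{j+1}$ be the set of chains $G_0\subsetneq\dots\subsetneq G_j$.

**Theorem 2.** *Each $\mathrm{Ch}_j$ is a submanifold. Omitting one member of a chain is a submersion $\mathrm{Ch}_j\to\mathrm{Ch}_{j-1}$. It is proper if the omitted member is neither the first nor the last.*

*Proof.* Fix $(G,H)\in\mathrm{Ch}_1$. Choose local $C^1$ selections $x(G')\in\operatorname{ri}G'$ and $u(H')\in\operatorname{ri}H'^\triangle$. The linear map $\Lambda_{H'}=\tilde D_{u(H')}\tilde D_{u(H)}^{-1}$, defined on $\operatorname{span}H$, carries $H$ onto $H'$.

For $G'\subset H$ near $G$, Corollary 1 places $\Lambda_{H'}x(G')$ in $M_{x(G)}$. Hence the map

$$
(G',H')\mapsto\big(G(\Lambda_{H'}x(G')),\,H'\big)
$$

is $C^1$. Its local inverse on $\mathrm{Ch}_1$ is given by the same formula with $\Lambda_{H'}^{-1}$. Using a left inverse of $\tilde D$ and a local retraction onto $M_{x(G)}$, this inverse extends to a $C^1$ map on a neighborhood in $\mathscr A^2$.

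By Lemma 3, $\mathrm{Ch}_1$ is therefore a submanifold, and its second projection is a submersion. By symmetry, so is its first projection. As an iterated fiber product, $\mathrm{Ch}_j$ is a manifold, and omitting an end member is a submersion.

For an interior member it suffices to treat the map $(G,E,H)\mapsto(G,H)$. It is proper by Theorem 1. Fix $x\in\operatorname{ri}G$ and $u\in\operatorname{ri}H^\triangle$. Since the projection to $H$ is a submersion, we need only lift tangent vectors of the form $(\gamma,0)$. These satisfy $\gamma u=0$.

Choose $\theta$ such that $(\gamma,\theta)$ is tangent to $\mathrm{Ch}_1$ at $(G,E)$. Along a corresponding curve, choose $x_t\in\operatorname{span}G_t$ and $u_t\in\operatorname{span}E_t^\triangle$ starting at $x$ and $u$. Then $\dot x\in L_G$, and $\gamma u=0$ gives $\dot u\in\operatorname{span}G^\triangle$. So at $E$ we have

$$
b_{x,u}(\theta,\theta)=\langle\dot x,\dot u\rangle=0 .
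$$

Take $x_0\in\operatorname{ri}E$ and $u_0\in\operatorname{ri}E^\triangle$, and use $b_{x_0,u_0}$ as an inner product. Define operators $A,B$ by $\theta'x=(A\theta')x_0$ and $\theta'u=(B\theta')u_0$. By Lemma 2, the operators $A$, $B$ and $BA$ are self-adjoint and positive semidefinite. Thus $A$ and $B$ commute, a relation familiar from degenerate Gauss maps [2].

It follows that $\theta=\theta_1+\theta_2$ with $\theta_1x=0$ and $\theta_2u=0$. By Lemma 3, $(\gamma,\theta_2,0)$ is tangent to $\mathrm{Ch}_2$, and it is the required lift. ∎

### 3.3 The faces of a critical cone

**Lemma 4.** *Let $(x,u)\in\Omega$, $G=G(x)$ and $H=F(u)$. Then*

$$
\mathcal T_K(x)\cap u^\perp=H+L_G .
$$

*This cone has lineality space $L_G$. Its faces are the distinct cones $E+L_G$, where $E$ ranges over the faces with $G\subset E\subset H$. All of them are exposed.*

*Proof.* The inclusion $\supset$ is clear. Fix $v\in\operatorname{ri}G^\triangle$. There is $c>0$ with the following property: if $(h,u')\in\Omega$ is near $(x,u)$ and $h\notin M_x$, then $G(h)$ contains a unit vector $e$ with $\langle v,e\rangle\le-c$. Otherwise Theorem 1 would give a limit of such faces that contains $x$ and is orthogonal to $v$. That limit would be $G$, contradicting (2.2).

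Let $y\in\mathcal T_K(x)\cap u^\perp$ and $u=D_x\mu$. Choose $x_t=x+ty+o(t)$ with $\Xi(x_t)=t\Xi'(x)y$, and put $u_t=D_{x_t}\mu$. Then $(x_t,u_t)\in\Omega$ for small $t>0$.

Start with $h=x_t$. While $h\notin M_x$, subtract the largest multiple of a vector $e$ as above that leaves the point in $G(h)$. The value $\langle v,h\rangle$ stays nonpositive, so the multiples add up to at most $|\langle v,x_t\rangle|/c=O(t)$. Thus $(h,u_t)$ stays near $(x,u)$. Each step lowers $\dim G(h)$, so the process stops.

We obtain $x_t=s_t+w_t$ with $s_t\in M_x$, $w_t\in K$ and $\|w_t\|=O(t)$. Subtracting $x$, dividing by $t$ and passing to a subsequence gives $y\in L_G+K$. Since $u$ is orthogonal to $y$ and to $L_G$, in fact $y\in L_G+H$.

The lineality space is $L_G$ because $\mathcal T_K(x)=(G^\triangle)^\circ$. A vector in $\operatorname{ri}E^\triangle$ exposes $E+L_G$, and $(E+L_G)\cap K=E$. Finally, the identity $h+l=(h+x)+(l-x)$ shows that the relative interiors of these faces cover $H+L_G$. ∎

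## 4 The Weyl group of a spherical flag system

**Definition 2.** A *flag system* over a finite set $I\neq\emptyset$ consists of compact manifolds $B_J$, $J\subset I$, and commuting surjective submersions $B_J\to B_{J'}$ for $J\subset J'$, where $B_I$ is a point. Write $\mathbb F=B_\emptyset$ and $p_J:\mathbb F\to B_J$.

Let $\Delta^I$ be the standard simplex. The *realization* is $X=(\mathbb F\times\Delta^I)/\!\sim$, where $(c,t)\sim(c',t)$ if $p_J(c)=p_J(c')$ for $J=\{i\mid t_i=0\}$. A fiber of $p_J$ is a *$J$-residue*; it is itself a flag system over $J$.

The system is *spherical* if, for every $J\ne\emptyset$, the realizations of the $J$-residues form, up to a fiber-preserving homeomorphism, the sphere bundle of a vector bundle over $B_J$.

Fix a spherical flag system, and put $k=|I|-1$. Its residues are spherical, and its maps are fiber bundles by Ehresmann's theorem. Since $\mathbb F\times\operatorname{ri}\Delta^I$ is open in the sphere $X$, all components of $\mathbb F$ have the same dimension $N$, and $\dim X=N+k$. We call these components *chambers*, and fix one of them, $\mathbb F_0$.

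The $\{i\}$-residues are spheres. On a chamber where they have dimension zero, exchanging their two points defines a diffeomorphism $\iota_i$ onto a chamber. We call a composition of such maps a *thin map*.

### 4.1 Identification of the chambers

**Lemma 5.** *Between any two chambers there is exactly one thin map.*

*Proof.* We use induction on $|I|$, the case $|I|=1$ being clear. Let $|I|\ge2$. By induction, chambers that meet a common proper residue are joined by a thin map. Since $X$ is connected, any two chambers are so joined.

Uniqueness is clear if $N=0$. Otherwise $X$ is simply connected. Let $\Gamma$ be the group of thin maps from $\mathbb F_0$ to itself.

Suppose that a thin map using only indices in $J\ne I$ preserves a component of a $J$-residue. By induction it fixes that component pointwise. By local triviality of $p_J$, it then preserves, and so fixes, the corresponding components of nearby residues. Its fixed set in the chamber is thus open and closed, and the map is the identity.

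A *marking* of a $J$-residue assigns to each of its points $c$, locally constantly, a thin map $\varphi_c$ from the chamber of $c$ to $\mathbb F_0$. We require $\varphi_c=\varphi_{\iota_jc}\circ\iota_j$ whenever $j\in J$ and $\iota_jc$ is defined. By the preceding paragraph, for $J\ne I$ a marking can be prescribed freely at one point and is then determined.

The markings therefore form principal $\Gamma$-coverings of the $B_J$, $J\neq I$, compatible with restriction. Pull back the covering of $B_{I\setminus\{i\}}$ to the open set $\{t_i>0\}\subset X$. These pullbacks glue to a covering of $X$, which has a section. The section gives a marking of all of $\mathbb F$. A thin map $\psi$ from a chamber to itself then satisfies $\varphi\circ\psi=\varphi$, so it is the identity. ∎

We identify every chamber with $\mathbb F_0$ by its thin map. Denote the components of the manifolds $B_J$, $J\ne I$, by $Y_\sigma$, and put $|\sigma|=|J|$. Write $\sigma\preceq\tau$ if $Y_\tau$ projects onto $Y_\sigma$.

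Apply Lemma 5 to the system and to its residues. All chambers over $Y_\sigma$ then give the same bundle $p_\sigma:\mathbb F_0\to Y_\sigma$, and its fibers are connected. Let $N_\sigma$ be their dimension.

Let $S$ be the finite set of distinct partitions of $\mathbb F_0$ into spheres of positive dimension that come from $\{i\}$-residues. Let $S(\sigma)$ consist of those that come from indices $i\in J$ and chambers over $Y_\sigma\subset B_J$. For $s\in S$, let $p_s:\mathbb F_0\to Y_s$ be the corresponding bundle and $m_s$ its fiber dimension. Put

$$
\partial_s=p_s^*p_{s!}:H^q(\mathbb F_0)\to H^{q-m_s}(\mathbb F_0).
$$

Then $\partial_s^2=0$. For a reduced word $w=s_1\cdots s_l$ in the group constructed below, write

$$
\partial_w=\partial_{s_1}\cdots\partial_{s_l},\qquad m(w)=\sum_im_{s_i},\qquad W_T(t)=\sum_{w\in W_T}t^{m(w)}.
$$

### 4.2 Construction and finiteness of the group

**Theorem 3.** *The set $S$ generates a finite Coxeter group $W$ with the following properties.*

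1. *Any distinct $s,t\in S$ come from a common residue with $|J|=2$. The order of $st$ is twice the dimension of that residue divided by $m_s+m_t$, and it lies in $\{2,3,4,6\}$. If it is $3$, then $m_s=m_t\in\{1,2,4,8\}$.*
2. *The $\partial_s$ satisfy the braid relations, and for every $q$ the map*
$$\varepsilon_q:H^q(\mathbb F_0)\to\mathbb Z_2^{\{w\,\mid\, m(w)=q\}},\qquad y\mapsto(\partial_wy)_w,$$
*is bijective. In particular $m(w_S)=N$.*
3. *The Poincaré polynomial of $Y_\sigma$ is $W_S(t)/W_{S(\sigma)}(t)$.*
4. *One has $|S|\le|I|$ and $\sum_\sigma(-1)^{|\sigma|}\beta(Y_\sigma)=1+(-1)^k$.*

*Proof.* If $N=0$, then $W$ is trivial and the last identity is Euler's formula for $X$. The case $k=0$ is immediate. We assume $N>0$ and use induction on $k$.

**Step 1: the case $k=1$.** This step is essentially Münzner's computation. Form the graph whose edges are the chambers and whose vertices are the $Y_\sigma$ with $|\sigma|=1$. A vertex has degree two if $N_\sigma=0$ and degree one otherwise. By Lemma 5 the graph is a retract of the simply connected space $X$, so it is a path. Thus $X$ is the double mapping cylinder of the bundles $p_s,p_t$ at its two ends.

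Put $A_s=p_s^*H^*(Y_s)$, and define $A_t$ likewise. The Mayer-Vietoris sequence shows that both pullbacks are injective and that

$$
H^q(\mathbb F_0)=A_s^q\oplus A_t^q\qquad(0<q<N).
$$

By the Gysin sequence, $\partial_s$ has kernel and image $A_s$. Hence $\partial_s:A_t^q\to A_s^{q-m_s}$ is bijective for $0<q<N$, and similarly with $s,t$ exchanged.

Apply $\partial_s$ and $\partial_t$ alternately to the top class. The result stays nonzero until degree zero is reached. So there is an alternating word of weight $N$ starting with either operator. The two words have the same length $a$, since otherwise the shorter would be a proper subword of the longer. Thus $2N=a(m_s+m_t)$.

If $a=1$, then $s=t$ and we take $W=\mathbb Z_2$. Otherwise we take the dihedral group of order $2a$. For $0<q<N$, the space $A_t^q$ is nonzero exactly when there is an alternating word of weight $q$ that applies $\partial_s$ first. That word maps $A_t^q$ bijectively onto $H^0$ and annihilates $A_s^q$. This proves assertion 2.

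Now $\beta(\mathbb F_0)=2a$, so Münzner's theorem restricts $a$. If $a=3$, then $m_s=m_t$, and $Y_s$ has one class in each of the degrees $0,m_s,2m_s$. Poincaré duality and Adams' theorem complete assertion 1. Assertions 3 and 4 follow from the Gysin sequence and the shape of the graph.

**Step 2: the group for $k\ge2$.** The theorem holds for each fiber $\Phi$ of $p_\sigma$, with the restrictions of $S(\sigma)$ as generators. Distinct elements of $S(\sigma)$ have distinct restrictions. Indeed, if two agree on one fiber, their spheres are homologous in every fiber because $Y_\sigma$ is connected. By assertion 2 they then agree on every fiber.

A *gallery* of type $s_1\cdots s_l$ is a sequence $(c_0,\dots,c_l)$ in which $c_{i-1}$ and $c_i$ lie in the same $s_i$-sphere. Galleries of a given type form an iterated sphere bundle over $\mathbb F_0$, and

$$
\partial_{s_1}\cdots\partial_{s_l}=(c_0)_!\,c_l^*.
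$$

Take a reduced word for the longest element $w_\sigma$ of the group of $\Phi$. By assertion 2, the endpoint map from the galleries of this type with fixed $c_0\in\Phi$ has degree one mod 2. In particular, it is onto $\Phi$.

If $|\sigma|=2$ and $S(\sigma)=\{s,t\}$ with $s\ne t$, the fibers of $p_\sigma$ are therefore determined by $s$ and $t$. We assign to $st$ the order $2N_\sigma/(m_s+m_t)$. To all other pairs we assign infinite order. Let $W$ be the resulting Coxeter group, not yet known to be finite. By assertion 1 for the residue, the group of $\Phi$ is $W_{S(\sigma)}$.

Let $\sigma\preceq\tau$, and let $\pi:Y_\tau\to Y_\sigma$ be the projection. We claim that

$$
p_\sigma^*\pi_!=\partial_{w_\sigma w_\tau}\,p_\tau^* \tag{4.1}
$$

for any reduced word of $w_\sigma w_\tau$. It suffices to show that the map $(c_0,p_\tau c_l)$, from the galleries of this type to $\mathbb F_0\times_{Y_\sigma}Y_\tau$, has degree one.

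For $|\tau|=0$ this was just shown, and it gives $p_\sigma^*p_{\sigma!}=\partial_{w_\sigma}$. In general, fix $c_0\in\Phi$, and let $\omega_\Phi$ be the top class of $\Phi$. The degree is then

$$
\partial_{w_\sigma w_\tau}p_\tau^*p_{\tau!}\omega_\Phi=\partial_{w_\sigma}\omega_\Phi=1 .
$$

Formula (4.1) also holds over any open subset of $Y_\sigma$. It implies the braid relations. Hence $\partial_w$ and $m(w)$ are well defined, and $\partial_v\partial_w$ equals $\partial_{vw}$ if lengths add and zero otherwise.

**Step 3: the cohomology of $Y_\sigma$.** Suppose that $\varepsilon_i$ is bijective for all $i\le j$. We claim that the map

$$
H^j(Y_\sigma)\to\mathbb Z_2^{\{v\,\mid\, m(v)=j,\ R(v)\cap S(\sigma)=\emptyset\}},\qquad y\mapsto(\partial_vp_\sigma^*y)_v, \tag{4.2}
$$

is bijective.

For $z\in W_{S(\sigma)}$ with $m(z)\le j$, let $e_z$ be the class that $\varepsilon_{m(z)}$ sends to the indicator of $z$. These classes restrict to a basis of $H^{\le j}(\Phi)$. By the Leray-Hirsch theorem in degrees at most $j$, the map $p_\sigma^*$ is injective there, and each class of degree $j$ is uniquely a sum $\sum_zp_\sigma^*(y_z)e_z$.

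The operators $\partial_s$, $s\in S(\sigma)$, are linear over $H^*(Y_\sigma)$. If $z$ has maximal weight among the terms with $y_z\ne0$, then $\partial_z$ sends the sum to $p_\sigma^*y_z$. So the image of $p_\sigma^*$ is the common kernel of these $\partial_s$. Under $\varepsilon_j$, this kernel is the target of (4.2).

**Step 4: a spectral sequence.** Rescale the coordinates of $\Delta^I$ so that $\max_it_i=1$. For $J\ne I$, consider the part of $X$ where $t_i=1$ for all $i\notin J$. By sphericity it is a disc bundle over $B_J$, of rank $N_\sigma+|\sigma|$ over $Y_\sigma$. Its boundary lies in the parts with smaller $J$.

Filtering by $|J|$ and using the Thom isomorphism gives

$$
E_1^{p,q}=\bigoplus_{|\sigma|=p}H^{q-N_\sigma}(Y_\sigma)\ \Longrightarrow\ H^{p+q}(X),\qquad 0\le p\le k,\quad 0\le q\le N .
$$

The component of $d_1$ from $\tau$ to $\sigma\preceq\tau$ is the Gysin map of the inclusion of $Y_\tau$ into the boundary sphere bundle over $Y_\sigma$, followed by the Gysin map of that bundle. So it equals $\pi_!$.

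For $T\subset S$, let $C(T)$ be the complex with basis $\{\sigma\mid S(\sigma)\subset T\}$, graded by $|\sigma|$. Its differential sends $\tau$ to the sum of the basis elements $\sigma\preceq\tau$ with $|\sigma|=|\tau|+1$.

A component with $|\sigma|=1$ lies under two chambers if $S(\sigma)=\emptyset$, and under one otherwise. By Lemma 5,

$$
H^0(C(\emptyset))=\mathbb Z_2,\qquad H^0(C(T))=0\quad(T\ne\emptyset). \tag{4.3}
$$

Define

$$
\varepsilon:E_1^{*,q}\to\bigoplus_{m(w)=q}C(R(w))
$$

as follows. The $w$-component of the image of $y\in H^{q-N_\sigma}(Y_\sigma)$ is $(\partial_{ww_\sigma}p_\sigma^*y)\,\sigma$ if $S(\sigma)\subset R(w)$, and is zero otherwise. By (4.1), $\varepsilon$ is a chain map.

We prove two statements together by induction on $q\le N$:

- $(\mathrm a_q)$ The map $\varepsilon_q$ is bijective.
- $(\mathrm b_q)$ One has $E_2^{*,q}=E_\infty^{*,q}$.

By Step 3, the statements $(\mathrm a_j)$ for $j\le q$ make $\varepsilon$ an isomorphism on row $q$. Since $X$ is a sphere of dimension $N+k$, statement $(\mathrm b_q)$ for $q<N$ makes row $q$ of $E_2$ vanish, except for $E_2^{0,0}=\mathbb Z_2$.

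**Step 5: proof of $(\mathrm a_q)$.** The case $q=0$ is clear. For $q>0$, the lower rows vanish outside $(0,0)$, so $E_2^{0,q}$ and $E_2^{1,q}$ survive to $E_\infty$. Both are zero because $0<q<q+1<N+k$. This is where $k\ge2$ is used.

By Step 3, $\varepsilon$ is bijective on the summands with $S(\sigma)\ne\emptyset$. On the other summands it equals $\varepsilon_q$. Thus its kernel and cokernel are the complexes $C(\emptyset)\otimes\ker\varepsilon_q$ and $C(\emptyset)\otimes\operatorname{coker}\varepsilon_q$.

By (4.3), $\ker\varepsilon_q$ embeds in $E_2^{0,q}=0$. The long exact cohomology sequence and (4.3) then embed $\operatorname{coker}\varepsilon_q$ in $E_2^{1,q}=0$.

**Step 6: proof of $(\mathrm b_q)$.** No higher differential leaves row $q$. We must show that none arrives.

Let $m(w)=q$ and $T=R(w)$. If $w\ne w_T$, then $0<m(w_T)<q$, so $C(T)$ is acyclic by induction. Therefore

$$
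E_2^{*,q}=\bigoplus_TH^*(C(T)),
$$

where $T$ ranges over the subsets with $W_T$ finite and $m(w_T)=q$. Fix such a $T$.

The relations "lie in the same $s$-sphere" are idempotent, and by Step 2 they satisfy the braid relations. So the endpoints of any gallery with letters in $T$ are also joined by a gallery of type $w_T$, for any chosen reduced word. Being so joined is thus a closed equivalence relation on $\mathbb F_0$.

Let $Z$ be the class of a point $c_0$. For $S(\sigma)\subset T$, the compact set $p_\sigma(Z)$ is a $C^1$ image of the manifold of galleries of type $w_Tw_\sigma$ starting at $c_0$. Its Hausdorff dimension, and hence its covering dimension, is at most $q-N_\sigma$.

The open sets $O\supset Z$ that are unions of equivalence classes form a neighborhood basis of $Z$. For each such $O$, take the union of the disc bundles of Step 4 over the sets $p_\sigma(O)$, $S(\sigma)\subset T$. This is a filtered subspace of $X$, since it contains the boundaries of all its discs.

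In the direct limit over $O$, the spectral sequences of these subspaces have first page

$$
\bar E_1^{p,j}=\bigoplus_{|\sigma|=p,\ S(\sigma)\subset T}\check H^{j-N_\sigma}(p_\sigma(Z)),
$$

where $\check H$ is Čech cohomology. The rows $j>q$ vanish by the dimension bound. Thus a class in $E_2^{*,q}$ that becomes a boundary on a later page has zero image in $\bar E_2^{*,q}$.

On the other hand, the $w_T$-component of $\varepsilon$ factors through $\bar E_1^{*,q}$. To see this, apply its defining formula on $O$ and evaluate the resulting class of degree zero at $c_0$. This is a chain map by the local form of (4.1). Hence a class that becomes a boundary has zero component for every $T$, and so is zero.

**Step 7: finiteness.** By $(\mathrm a_N)$, exactly one element $w_0\in W$ has weight $N$. Let $\omega$ be the top class of $\mathbb F_0$, and let $s\in S$. The class $p_{s!}\omega$ is the top class of $Y_s$, so $\partial_s\omega\ne0$ by Step 3. Hence $\partial_v\partial_s\omega\ne0$ for some $v$ of weight $N-m_s$. Then $vs=w_0$ and $s\in R(w_0)$.

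We conclude that $R(w_0)=S$. So $W$ is finite and $w_0=w_S$. No pair of generators has infinite order, which gives assertion 1. Assertions 2 and 3 follow from the statements $(\mathrm a_q)$ and (4.2).

By the statements $(\mathrm b_q)$, the Euler characteristic of $C(T)$ is $1$ for $T=\emptyset$, is $(-1)^k$ for $T=S$, and is $0$ otherwise. Summing over all rows gives the identity in assertion 4.

Finally, Möbius inversion gives

$$
\sum_{S(\sigma)=T}(-1)^{|\sigma|}=(-1)^{|T|}\qquad(T\ne S).
$$

So every proper subset of $S$ is of the form $S(\sigma)$. By induction $|S(\sigma)|\le|\sigma|\le k$, and therefore $|S|\le k+1$. ∎

## 5 The structure of the critical cones

We can now state the main result. Faces are topologized through their linear spans.

**Theorem 4.** *Let $g$ satisfy Assumption 2.1, let $\mathcal C$ be any critical cone of $g$, and suppose that $d=\dim\mathcal C-\dim\operatorname{lin}\mathcal C\ge1$. Then the following statements hold.*

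1. *Every face of $\mathcal C$ is exposed, and all maximal chains of faces have the same length $r$. The chains with any prescribed set of ranks form a compact manifold.*
2. *There is a finite Weyl group $(W,S)$ with $|S|\le r-1$ and positive integer multiplicities $m$, constant on conjugacy classes of reflections, such that*
$$d=r+\sum_{\alpha>0}m_\alpha .$$
*If $st$ has order $3$ for $s,t\in S$, then $m_s=m_t\in\{1,2,4,8\}$.*
3. *All components of the manifold of maximal chains are diffeomorphic and have Poincaré polynomial $W_S(t)$. Every component of a manifold of faces, or of chains, has Poincaré polynomial $W_S(t)/W_T(t)$ for some $T\subset S$.*
4. *If $f_j$ is the total Betti number of the manifold of faces of rank $j$, then*
$$\sum_{j=0}^r(-1)^jf_j=0 .$$

*Proof.* Put $x=(\bar z,g(\bar z),1)$ and $u=(\bar v,-1,-g^*(\bar v))$. Then

$$
\mathcal T_K(x)\cap u^\perp=\mathbb Rx\oplus\{(y,\langle\bar v,y\rangle,0)\mid y\in\mathcal C\}.
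$$

By Lemma 4, it suffices to treat the pointed closed cones $C_{G,H}=(H+L_G)/L_G$ with $(G,H)\in\mathrm{Ch}_1$. Their faces correspond to the interval $[G,H]$. By Theorem 2, the chains of a given length from $G$ to $H$ form a compact manifold, and these manifolds form a bundle over $\mathrm{Ch}_1$. In particular, the maximal length $r(G,H)$ is locally constant.

Using a partition of unity, choose $e(E)\in\operatorname{ri}E$ continuously on $\mathscr A$. Every nonzero relative boundary point of $C_{G,H}$ has a unique expression

$$
\sum_{i=1}^jt_i\,e(E_i)\pmod{L_G},\qquad G\subsetneq E_1\subsetneq\dots\subsetneq E_j\subsetneq H,\quad t_i>0. \tag{5.1}
$$

Indeed, $E_j$ must correspond to the smallest face containing the point, and $t_j$ is the largest multiple of $e(E_j)$ that can be subtracted. One then repeats the argument with the remainder.

We prove that $[G,H]$ is graded by induction on $\dim H-\dim G$. This is clear if $d\le2$. Otherwise, consider $r(G,E)+r(E,H)$ on the compact manifold of intermediate faces $E$. It is locally constant. By induction it takes the same value on comparable faces. Through (5.1), it divides the connected sphere of boundary rays into disjoint compact sets. Hence it is constant, and $[G,H]$ is graded.

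If $r=1$, the cone is a ray and the theorem is trivial. Otherwise let $I=\{1,\dots,r-1\}$, and let $B_J$ be the manifold of chains in $[G,H]$ with rank set $I\setminus J$. By Theorem 2 this is a flag system. We check that it is spherical.

Projection along $e(H)$ maps the relative boundary of $C_{G,H}$ homeomorphically onto the vector space

$$
V_{G,H}=(\operatorname{span}H+L_G)/(\mathbb Re(H)+L_G).
$$

So (5.1) defines a continuous bijection, hence a homeomorphism, from the realization onto the sphere of $V_{G,H}$. Comparing dimensions gives $N=d-r$.

This holds for every interval, so $\dim C_{G,H}$ is locally constant on $\mathrm{Ch}_1$. Consequently the spaces $V_{G,H}$ form a vector bundle. It also follows that $\operatorname{span}E+L_G$ depends continuously on $E$, so by compactness the topology on $[G,H]$ is the stated one.

A $J$-residue is the product of the manifolds of maximal chains in the gaps of a fixed chain. Its realization is the join of their realizations. Formula (5.1) identifies this join, continuously over $B_J$, with the sphere of the direct sum of the corresponding spaces $V$. Thus the system is spherical.

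Apply Lemma 5 and Theorem 3. A finite Coxeter group whose labels lie in $\{2,3,4,6\}$ is a Weyl group. The weights are constant on conjugate generators, and the weight of the longest element is $\sum_{\alpha>0}m_\alpha$. This proves statements 1–3.

For statement 4, add the empty chain to the identity in Theorem 3. This gives

$$
\sum_{J\subset I}(-1)^{|I\setminus J|}\beta(B_J)=(-1)^{r-1}, \tag{5.2}
$$

which also holds for $r=1$. By assertion 3 of Theorem 3, applied to the system and to its residues, total Betti numbers are multiplicative in the bundles $Y_\tau\to Y_\sigma$.

Let $Y$ be a component of the manifold of faces of rank $j$. Applying (5.2) to $[G,E]$ with $E\in Y$, we see that the chains whose largest member lies in $Y$ contribute $(-1)^j\beta(Y)$ to (5.2). Thus

$$
1+\sum_{j=1}^{r-1}(-1)^jf_j=(-1)^{r-1},
$$

which is statement 4. ∎

## 6 Consequences and examples

We first describe the two extreme cases.

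**Corollary 2.** *In the setting of Theorem 4, the following statements hold.*

1. *The cone $\mathcal C$ is polyhedral if and only if $W$ is trivial. This happens if and only if every interval of length two in its face lattice has exactly two intermediate faces.*
2. *If $r\ge2$ and the manifold of maximal chains is connected, then $W$ has rank $r-1$ and is of type $A_{r-1}$, $B_{r-1}$, $G_2$ or $F_4$.*

*Proof.* The condition on intervals says that $S=\emptyset$, or equivalently that $N=0$. By compactness, this means that $\mathcal C$ has finitely many faces.

In the second case there is one chamber, and each $i\in I$ gives its own generator. Nonadjacent indices give a product of spheres, and hence the label $2$. Suppose that adjacent indices $i,i+1$ had the label $2$. Then any two flags of their residue would be joined by a gallery of type $(i,i+1)$. So every face of rank $i$ in the corresponding interval would lie in every face of rank $i+1$. This is impossible, since two distinct faces of rank $i+1$ share at most one face of rank $i$.

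The Coxeter diagram is therefore a path, and the classification of Weyl groups applies. ∎

The table shows how the standard cones fit (1.1).

| Cone | $r$ | $W$ | Multiplicities | $d$ |
|---|---|---|---|---|
| $\mathbb R^p_+$ | $p$ | trivial | none | $p$ |
| Second-order cone in $\mathbb R^p$, $p\ge3$ | $2$ | $A_1$ | $p-2$ | $p$ |
| Real semidefinite cone of order $p$ | $p$ | $A_{p-1}$ | $1$ | $p(p+1)/2$ |
| Epigraph of the spectral or nuclear norm on $\mathbb R^{p\times q}$, $2\le p<q$ | $p+1$ | $B_p$ | $1,\ q-p$ | $pq+1$ |
| The same with $p=q\ge2$ | $p+1$ | $D_p$ | $1$ | $p^2+1$ |

The list of groups in Theorem 4 cannot be shortened.

**Theorem 5.** *Every finite Weyl group occurs in Theorem 4.*

*Proof.* First let $W'$ be irreducible of rank $\rho$. Let $U$ be a compact connected simple Lie group with Weyl group $W'$, Lie algebra $\mathfrak u$ and Cartan subalgebra $\mathfrak t$. Let $P\subset\mathfrak t$ be the convex hull of a regular $W'$-orbit. By [4, Lemma 1.1], the set $C=\operatorname{Ad}(U)P$ is convex, and both its intersection with $\mathfrak t$ and its projection onto $\mathfrak t$ equal $P$. Its polar body is therefore $\operatorname{Ad}(U)P^\circ$.

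For $x\in P$ with centralizer $\mathfrak u_x$, the map

$$
(\xi,y)\mapsto\operatorname{Ad}(\exp\xi)(x+y),\qquad \xi\in\mathfrak u_x^\perp,\quad y\in\mathfrak u_x,
$$

is a local diffeomorphism. Since $P$ is polyhedral, it identifies $C$ near $x$ with the cone $\mathfrak u_x^\perp\times\operatorname{Ad}(U_x)\mathcal T_P(x)$. The second factor is the tangent cone of $C\cap(x+\mathfrak u_x)$, so it is closed and convex. Thus $C$ is reducible, and so is its polar body. The cone over $C$ is therefore doubly reducible.

The extreme rays of this cone form the full flag manifold of $U$. It has dimension $\dim U-\rho$, first Betti number $0$ and second Betti number $\rho$. Write its Poincaré polynomial as $W_S(t)/W_T(t)$. Then $S\setminus T$ contains $\rho$ generators of weight $2$, and

$$
\rho\le|S|\le r-1=\dim U-N\le\rho .
$$

So $T=\emptyset$ and all weights equal $2$. It follows that $W$ and $W'$ have the same length generating function, and hence the same degrees. The degree $2$ occurs once, so $W$ is irreducible. Irreducible Weyl groups are determined as Coxeter groups by their degrees, so $W\cong W'$.

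For a reducible group, take a product of such cones. The maximal chains of $K_1\times K_2$ passing through $K_1\times\{0\}$ form a residue of full dimension. Its group is the product of the two groups, and its longest element has weight $N$, so it is all of $W$. ∎

**Remark 1.** Reducibility on one side is not enough. The cone over a half disc is reducible at every point, but it has maximal chains of lengths $2$ and $3$. It is linearly isomorphic to a face of the doubly nonnegative cone and of the completely positive cone of every order $p\ge2$. By Theorem 4, the indicators of these cones, and of their duals, are not doubly reducible. They therefore cannot serve directly as $f$ or $h$ in [20, Theorem 2].

## 7 Conclusion

Requiring $C^2$-cone reducibility of a convex function and of its conjugate forces every critical cone to have a finite Weyl group with root multiplicities. These data govern the dimension of the cone and the mod 2 Betti numbers of its families of faces, and all finite Weyl groups appear.

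The result does not give a linear action of $W$ or a linear isomorphism with a spectral cone. Such an isomorphism already fails in type $A_1$, where the cone over any $C^2$ convex body of positive curvature is doubly reducible. Whether it holds when $W$ is irreducible of rank $r-1\ge3$ is left open.

## References

1. J. F. Adams, On the non-existence of elements of Hopf invariant one. Ann. of Math. 72 (1960), 20–104.
2. M. A. Akivis, V. V. Goldberg, *Differential Geometry of Varieties with Degenerate Gauss Maps*. Springer, 2004.
3. I. N. Bernstein, I. M. Gelfand, S. I. Gelfand, Schubert cells and cohomology of the spaces $G/P$. Russian Math. Surveys 28 (1973).
4. L. Biliotti, A. Ghigi, P. Heinzner, Invariant convex sets in polar representations. arXiv:1411.6041.
5. J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.
6. R. Bott, H. Samelson, Applications of the theory of Morse to symmetric spaces. Amer. J. Math. 80 (1958).
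7. Y. Cui, C. Ding, X. Zhao, Quadratic growth conditions for convex matrix optimization problems associated with spectral functions. SIAM J. Optim. 27 (2017).
8. Y. Cui, T. Hoheisel, T. T. A. Nghia, D. Sun, Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates. arXiv:2409.13118.
9. A. Daniilidis, D. Drusvyatskiy, A. S. Lewis, Orthogonal invariance and identifiability. SIAM J. Matrix Anal. Appl. 35 (2014).
10. M. W. Davis, *The Geometry and Topology of Coxeter Groups*. Princeton University Press, 2008.
11. J. Fadili, J. Malick, G. Peyré, Sensitivity analysis for mirror-stratifiable convex functions. SIAM J. Optim. 28 (2018).
12. W.-Y. Hsiang, R. S. Palais, C.-L. Terng, The topology of isoparametric submanifolds. J. Differential Geom. 27 (1988).
13. N. Knarr, The nonexistence of certain topological polygons. Forum Math. 2 (1990).
14. L. Kramer, *Compact Polygons*. Dissertation, Tübingen, 1994. arXiv:math/0104064.
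15. D. Labardini-Fragoso, M. Neumann-Coto, M. Takane, Cones and convex bodies with modular face lattices. arXiv:0903.0643.
16. H. F. Münzner, Isoparametrische Hyperflächen in Sphären II. Math. Ann. 256 (1981), 215–232.
17. W. Ouyang, A. Milzarek, Variational properties of decomposable functions. Part II: Strong second-order theory. arXiv:2311.07276.
18. Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
19. P. Tang, C. Wang, Perturbation analysis of a class of composite optimization problems. arXiv:2401.10728.
20. C. Wang, P. Tang, An augmented Lagrangian method for strongly regular minimizers in a class of convex composite optimization problems. arXiv preprint, July 2025.
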